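# On correcting for indirect confounding when the graph is chosen from the data

Claude

*Autonomous unpublished manuscript*

**Summary**

Wermuth and Cox showed how least squares coefficients can be corrected for indirect confounding in linear systems without direct confounding. We determine how many irrelevant covariates this correction tolerates when the graph may be chosen after inspection of the data. There are $n$ Gaussian observations on a response, an explanatory variable and $\lfloor c\sqrt n\rfloor$ independent noise covariates. Every complete graph without double edges that contains the arrow of interest is then correctly specified and fits the sample exactly. As $n\to\infty$, there is a sharp threshold at an explicit constant $c_*\approx3.49$. For $c<c_*$, all corrected coefficients are simultaneously within order $n^{-1/2}$ of the generating coefficient. For $c>c_*$, with probability tending to one, some graph gives an estimate close to any value fixed in advance, with a nominal standard error tending to zero. Ordinary covariate selection, by contrast, remains consistent for any $o(n)$ such covariates.

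*Key words:* Bow-free path diagrams, graphical Markov models, indirect confounding, recursive regression graphs, sharp threshold, specification search

## 1 Introduction

A linear recursive system with correlated residuals is described by a graph with arrows for generating dependencies and dashed lines for residual covariances. Direct confounding is absent if no pair of nodes carries both kinds of edge. Wermuth and Cox (2008) showed that least squares coefficients may be distorted even then. They called this indirect confounding and gave a correction that uses only the observed variables. For a complete graph, in which every pair has exactly one edge, the correction reproduces the sample covariance matrix and is the Gaussian maximum likelihood estimate.

The correction requires a decision, for each pair of variables, between an arrow and a dashed line. One would like to know that these decisions do not matter for variables unrelated to the problem. We find the number of such variables at which this guarantee is lost.

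Let $Y_1,\dots,Y_d$, an explanatory variable $Y_x$ and a residual $\varepsilon$ be independent standard normal variables, and let the response be

$$Y_y=\beta Y_x+\varepsilon. \tag{1}$$

Other variances only rescale the coefficients. We put $x=d+1$ and $y=p=d+2$, and write $S$ for the matrix of mean squares and products of $n$ independent observations.

Let $\mathcal G$ be the set of complete graphs on the $p$ nodes that have no double edge, have no directed cycle and contain the arrow $x\to y$. Each $G\in\mathcal G$ describes (1) correctly, with zero parameters on all other edges. Denote the corrected estimate of $\beta$ by $\hat\beta_G$, and its usual large-sample standard error, computed as if $G$ had been fixed in advance, by $\mathrm{se}_G$. The unadjusted coefficient is $\hat\beta=S_{xy}/S_{xx}$.

For a standard normal variable $Z$ with density $\phi$ and distribution function $\Phi$, define

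$$\psi(u)=\mathrm E(Z+u)^+=\phi(u)+u\Phi(u),\qquad c_*=\int_0^\infty\frac{du}{\psi(u)^2}\approx3.49 .$$

We say that an event holds with high probability if its probability tends to one as $n\to\infty$.

**Theorem 1:** *Agreement of all corrections below the threshold.* In model (1), let $d=\lfloor c\sqrt n\rfloor$ with $0<c<c_*$. There is a constant $C=C(c)$ such that, with high probability,

$$\max_{G\in\mathcal G}|\hat\beta_G-\hat\beta|\le Cn^{-1/2}.$$

**Theorem 2:** *Arbitrary corrections above the threshold.* In model (1), let $d=\lfloor c\sqrt n\rfloor$ with $c>c_*$, and fix $t_0>0$. With high probability there is, for every $t$ with $|t-\beta|\le t_0$, a graph $G\in\mathcal G$ such that

$$|\hat\beta_G-t|\le n^{-1/17},\qquad \mathrm{se}_G\le n^{-1/5}.$$

All arrows of $G$ can be taken to follow the given order $1,\dots,d,x,y$.

Above the threshold, therefore, an effect can be created, removed or reversed, with apparently high precision, by a graph that is correct and fits perfectly.

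Ordinary adjustment behaves quite differently. Take $\beta=0$, which entails no loss. Adjusting for any subset of the covariates changes $S_{xy}$ and $S_{xx}$ by $O(\|S-I\|^2)=O_p(d/n)$, uniformly over subsets, whenever $d=o(n)$. In the samples of Theorem 2, all these adjusted coefficients still agree to order $n^{-1/2}$.

Section 2 gives the equations of the correction. Theorem 1 is proved in Section 3, and the graphs of Theorem 2 are constructed in Section 4. Related work is discussed in Section 5, and $c_*$ is evaluated in an appendix.

## 2 Notation and earlier results

### 2.1 The correction for a complete graph

We number nodes so that arrows point from smaller to larger numbers, reversing the convention of Wermuth and Cox. The recursive regressions are $HY=\eta$ with $H=I-\Lambda$. Here $\Lambda_{ij}=0$ unless $j\to i$, and the positive definite matrix $\mathrm{cov}(\eta)$ vanishes for pairs joined by an arrow. We write $\lambda_i$ and $h_i=e_i-\lambda_i$ for row $i$ of $\Lambda$ and of $H$, regarded as column vectors.

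An exact fit to $S$ means that $h_j^{\mathrm T}Sh_i=0$ whenever $j\to i$. With $P$ the set of parents of $i$, this reads

$$M_i(\lambda_i)_P=(HS)_{Pi},\qquad M_i=(HS)_{PP}. \tag{2}$$

Only rows of $H$ before $i$ enter $M_i$ and the right-hand side. We say that the correction exists if all the successive matrices $M_i$ are invertible. It is then the unique exact fit, and so agrees with the correction of Wermuth and Cox. For this stepwise inversion, see also Drton, Foygel and Sullivant (2011).

The determinants of the $M_i$ are rational functions of $S$ that equal one at $S=I$. Hence, for $p\le n$, the correction exists almost surely for every $G$. We also use (2) for complex symmetric matrices, with transposes taken without conjugation.

Let $\nabla$ be the symmetric gradient of $S\mapsto\hat\beta_G=\Lambda_{yx}$. Since the model is saturated, the observed information and the delta method both give

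$$\mathrm{se}_G^2=2n^{-1}\,\mathrm{tr}(\nabla S\nabla S). \tag{3}$$

Replacing $Y_y$ by $Y_y-\beta Y_x$ leaves the rows before $y$ unchanged, subtracts $\beta$ from $\hat\beta_G$ and $\hat\beta$, and preserves (3). We therefore take $\beta=0$ from now on.

### 2.2 Sampling errors and their propagation

Put $\rho=n^{-1/2}$ and $E=S-I$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. Constants may depend on $c$ and $t_0$, and $n$ is taken to be large.

The singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+u$ of $\sqrt n$, except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Together with Bernstein's inequality, this gives, with high probability,

$$\|E\|\le3\sqrt{p/n}=O(\sqrt\rho),\qquad \max_{i,j}|E_{ij}|\le\rho\log n. \tag{4}$$

For this and the other standard concentration inequalities used below, see Vershynin (2018).

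Expanding $HSH^{\mathrm T}$ shows that, for each arrow $j\to i$,

$$\Lambda_{ij}=E_{ij}+Q_{ij}+W_{ij},\qquad Q=\Lambda\Lambda^{\mathrm T},\quad W=\Lambda E\Lambda^{\mathrm T}-\Lambda E-E\Lambda^{\mathrm T}. \tag{5}$$

This suggests where $c_*$ comes from. Ignore $W$, and keep an arrow only if its coefficient would be positive. If $Q_{ij}\approx\rho q(\rho j)$ for $i>j$, the entries of column $j$ of $\Lambda$ below the diagonal have mean about $\rho\psi\{q(\rho j)\}$. The squares of these means accumulate in $Q$, which leads to

$$q'=\psi(q)^2,\qquad q(0)=0. \tag{6}$$

The solution of (6) is increasing and convex on $[0,c_*)$ and tends to infinity at $c_*$. The proofs use this function $q$ but do not rely on the heuristic.

**Lemma 1.** If $N$ is strictly triangular, then $\|(I-N)^{-1}\|\le\sqrt2\exp(\|N\|_F^2)$. Consequently, suppose that the rows of $\Lambda$ before $i$ have joint Frobenius norm at most $f$, and that $\|E\|$ is small enough in terms of $f$. Then $M_i$ is invertible, $\|M_i^{-1}\|\le C(f)$ and $\|\lambda_i\|\le C(f)\|E\|$. Complex entries are allowed.

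*Proof.* Take $N$ lower triangular with rows $N_j$. If $u=b+Nu$, then

$$|u_j|^2\le2|b_j|^2+2\|N_j\|^2\sum_{k<j}|u_k|^2 .$$

Iteration gives $\|u\|^2\le2\|b\|^2\prod_j(1+2\|N_j\|^2)$, which proves the first claim. The second follows from $M_i=H_{PP}+(HE)_{PP}$ and $(HS)_{Pi}=(HE)_{Pi}$. ∎

## 3 Corrections below the threshold

### 3.1 A law of large numbers that is uniform over graphs

The matrix $Q$ depends on the data, both directly and through the choice of graph. We control this dependence by using only that $Q$ is a matrix of inner products.

Let $\mathcal N_C$ be the set of $p\times p$ matrices $N_{ij}=u_i^{\mathrm T}v_j$ formed from real vectors of norm at most $C$, in any dimension. The next lemma is a standard kind of step-function approximation, in the spirit of Frieze and Kannan (1999).

**Lemma 2.** For $C,\delta>0$ there are an integer $r$ and a finite set of numbers, both independent of $p$, with the following property. For every $N\in\mathcal N_C$, there are a partition of the nodes into at most $r$ classes and a matrix $\bar N$ with entries in the finite set, constant on each product of two classes, such that $\sum_{i,j}|N_{ij}-\bar N_{ij}|\le\delta p^2$.

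*Proof.* For a standard normal vector $g$, the product $(g^{\mathrm T}u_i)(g^{\mathrm T}v_j)$ has mean $N_{ij}$ and variance at most $2C^4$. Let $\pi$ truncate and round to a finite grid, with root mean square error at most $\delta'$ for all centred normal variables of variance at most $C^2$. For independent copies $g_1,\dots,g_k$, put

$$\bar N_{ij}=k^{-1}\sum_{l=1}^k\pi(g_l^{\mathrm T}u_i)\,\pi(g_l^{\mathrm T}v_j).$$

Then $\mathrm E|N_{ij}-\bar N_{ij}|\le C^2\sqrt{2/k}+\delta'(2C+\delta')$, which is at most $\delta$ for suitable $k$ and $\delta'$. Choose a realization whose total error does not exceed its mean. Classify each node $i$ by its $2k$ rounded numbers $\pi(g_l^{\mathrm T}u_i)$ and $\pi(g_l^{\mathrm T}v_i)$. ∎

**Lemma 3.** For fixed $C$, with high probability,

$$\sum_{i\in\mathcal I,\ j\in\mathcal J,\ i>j}\Big\{\big(\pm E_{ij}/\rho+|N_{ij}|\big)^+-\psi(|N_{ij}|)\Big\}\le o(n),$$

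uniformly over both signs, all numberings of the nodes, all node sets $\mathcal I,\mathcal J$ and all $N\in\mathcal N_C$.

*Proof.* In the original numbering, Bartlett's decomposition gives $nS=TT^{\mathrm T}$. The matrix $T$ is lower triangular with independent entries, $T_{jj}^2\sim\chi^2_{n-j+1}$, and $T_{ij}$ is standard normal for $i>j$. Thus

$$E_{ij}/\rho=\rho T_{jj}T_{ij}+\rho\sum_{k<j}T_{ik}T_{jk}=T_{ij}+o(1)$$

uniformly in $i>j$, with high probability. As $p^2=O(n)$, we may replace the $E_{ij}/\rho$ by independent standard normal variables indexed by unordered pairs.

Fix $\delta>0$. Replacing $N$ by $\bar N$ changes the sum by at most $2\delta p^2$. There are $\exp\{O(p\log p)\}$ choices of $\bar N$, sign, numbering and node sets. For each choice, the sum has mean zero and is a $p$-Lipschitz function of the normal variables. It therefore exceeds $\delta n$ with probability at most $\exp\{-\delta^2n^2/(2p^2)\}$. Since $p\log p=o(n)$, a union bound applies. Finally, let $\delta$ decrease to zero sufficiently slowly. ∎

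### 3.2 Proof of Theorem 1

Choose $c'$ with $c<c'<c_*$, so that $\rho p\le c'$, and put

$$f=3c'+c'q(c')+1 .$$

By Lemma 1 and (4), there is a constant $C_1$ such that $\|\lambda_i\|\le C_1\sqrt\rho$ whenever the earlier rows have Frobenius norm at most $f$. We shall prove that, with high probability, for all complete graphs,

$$\max_i\|\lambda_i\|\le C_1\sqrt\rho\quad\text{implies}\quad\|\Lambda\|_F\le f. \tag{7}$$

This suffices. Given $G$, replace all arrows into nodes after $i$ by dashed lines. The first $i$ rows of $\Lambda$ are unchanged and the others become zero. Applying (7) to these graphs for $i=1,2,\dots$ shows by induction that every row for $G$ has norm at most $C_1\sqrt\rho$. All entries of $Q$ and $W$ are then $O(\rho)$, and (5) gives

$$\hat\beta_G=E_{xy}+O(\rho)=\hat\beta+O(\rho).$$

To prove (7), assume its premise. Then $Q/\rho\in\mathcal N_{C_1}$, the entries of $Q$ and $W$ are $O(\rho)$, and $\|\Lambda\|_F=O(1)$. Hence $\|W\|_F=O(\|E\|)=o(1)$ and $\sum|W_{ij}|=o(1/\rho)$. All error terms below are uniform over graphs.

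Define $A_{ij}=\rho\psi(|Q_{ij}|/\rho)$ for $i>j$, and $A_{ij}=0$ otherwise. We first show that $AA^{\mathrm T}$ dominates $|Q|$ up to a small total error. Whichever edge joins $i>j$, equation (5) gives

$$\pm\Lambda_{ij}\le(\pm E_{ij}+|Q_{ij}|)^++|W_{ij}| .$$

Fix $\mathcal I$. For each sign, apply Lemma 3 with $\mathcal J$ the set of columns $k$ for which $\pm\sum_{i\in\mathcal I}\Lambda_{ik}>\sum_{i\in\mathcal I}A_{ik}$. This yields

$$\sum_k\Big(\Big|\sum_{i\in\mathcal I}\Lambda_{ik}\Big|-\sum_{i\in\mathcal I}A_{ik}\Big)^+=o(1/\rho).$$

Both inner sums are $O(1)$, because $A_{ik}=O(\rho)$, $|\Lambda_{ik}|\le|E_{ik}|+O(\rho)$ and $\sum_i|E_{ik}|\le\sqrt p\,\|E\|$. Multiplying the column sums for two sets and summing over $k$, we obtain, for all $\mathcal I,\mathcal J$ and both signs,

$$\sum_{i\in\mathcal I,\ j\in\mathcal J}(\pm Q-AA^{\mathrm T})_{ij}\le o(1/\rho). \tag{8}$$

The matrix $N=(\pm Q-AA^{\mathrm T})/\rho$ belongs to $\mathcal N_C$ for a fixed $C$. Call the products of two classes in Lemma 2 cells. Since $\bar N$ is constant on cells, (8) gives

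$$\sum_{i,j}N_{ij}^+\le\sum_{\text{cells}}\Big(\sum_{(i,j)\in\text{cell}}N_{ij}\Big)^++2\delta p^2\le r^2o(n)+2\delta p^2 .$$

As $\delta$ is arbitrary, the numbers $R_{ij}=\{|Q_{ij}|-(AA^{\mathrm T})_{ij}\}^+$ satisfy

$$\sum_{i,j}R_{ij}=o(1/\rho). \tag{9}$$

Next we compare $Q$ with the solution of (6). Put

$$V_{ij}=\{|Q_{ij}|-\rho q(\rho j)\}^+\quad(i>j),\qquad \mu_k=\rho\psi\{q(\rho k)\}.$$

Both are $O(\rho)$. The function $\psi$ is increasing and 1-Lipschitz, so $A_{ik}\le\mu_k+V_{ik}$. Convexity of $q$ gives

$$\sum_{k<j}\mu_k^2=\rho^2\sum_{k<j}q'(\rho k)\le\rho q(\rho j).$$

Therefore, for a constant $C_2$ and all $i>j$,

$$V_{ij}\le R_{ij}+C_2\rho\sum_{k<j}(V_{ik}+V_{jk}). \tag{10}$$

Let $w_i=\exp(-4C_2\rho i)$, so that $\sum_{j>k}w_j\le w_k/(4C_2\rho)$, and let $\nu=\sum_{i>j}w_iw_jV_{ij}$. Multiplying (10) by $w_iw_j$ and summing gives

$$\nu\le\sum R_{ij}+\nu/4+\nu/4 .$$

The weights are bounded away from zero. By (9), $\sum V_{ij}=o(1/\rho)$, and hence $\sum V_{ij}^2=o(1)$. Finally, (4) and (5) give

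$$\|\Lambda\|_F\le\|E\|_F+p\rho\,q(c')+o(1)\le3c'+c'q(c')+o(1)\le f .$$

This proves (7) and Theorem 1. ∎

## 4 Corrections above the threshold

It is enough to treat $0\le t\le t_0$. Indeed, reversing the sign of $Y_y$ preserves the distribution of the data and $\mathrm{se}_G$, and reverses the sign of $\hat\beta_G$.

### 4.1 Construction of the graph

The graph has three parts. A first block of covariates follows (6) until $q$ is a large constant. Further blocks amplify the inner products of the rows of $\Lambda$ from order $n^{-1/2}$ to order $n^{-1/8}$. The number of nodes used from a last block then sets the estimate.

Choose $\tau<c_*$ such that $K=q(\tau)\ge16$ and $c_*+2K^{-1/2}<c$. Put $m_0=\lfloor\tau/\rho\rfloor$ and $s_0=s_1=K\rho$. For $k\ge1$, as long as $s_k<n^{-1/8}$, define

$$m_k=\Big\lceil\min\Big\{(\rho s_k)^{-1/2},\ \frac{n^{-1/8}-s_k}{s_k^2}\Big\}\Big\rceil,\qquad s_{k+1}=s_k+m_ks_k^2 .$$

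Let $L$ be the last such $k$ and write $s=s_{L+1}$. Then $n^{-1/8}\le s\le2n^{-1/8}$. For $1\le k<L$ we have $s_{k+1}/\rho\ge(s_k/\rho)^{3/2}\ge4s_k/\rho$. It follows that

$$L=O(\log\log n),\qquad\sum_{k=1}^Lm_k\le\frac{2}{\rho\sqrt K}+L,\qquad m_ks_k^2=O(s_{k+1})\quad(0\le k\le L). \tag{11}$$

Take consecutive blocks $B_0,\dots,B_L$ of covariates, of sizes $m_0,\dots,m_L$. Follow them by a set $J$ of $\lfloor t_0/s^2\rfloor=O(n^{1/4})$ covariates. By (11), enough covariates are available. Any others receive only dashed lines. They play no role in (2), and we omit them.

Put $B_*=B_{L+1}=J\cup\{x,y\}$. Let $U_k=B_0\cup\dots\cup B_{k-1}$ for $k\ge1$, and $U_0=B_0$. Define

$$q_j=\rho q(\rho j)\quad(j\in B_0),\qquad q_j=s_k\quad(j\in B_k,\ k\ge1).$$

A preliminary graph $G_0$ has the following arrows, with dashed lines for all other pairs.

* For $j\in B_0$ and $i>j$, there is an arrow $j\to i$ exactly when $E_{ij}+q_j>0$.
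* For $j\in B_k$ with $1\le k\le L$, there is an arrow from $j$ to every node in a later block.

Thus the parents of a node in $B_k$ lie in $U_k$.

Let $J_t$ consist of the first $\lfloor t/s^2\rfloor$ nodes of $J$. The final graph $G$ is obtained from $G_0$ by replacing dashed lines with the arrows $x\to y$, and $k\to x$ and $k\to y$ for $k\in J_t$.

We write $a\preceq b$ if the absolute value or norm of $a$ is at most $n^{o(1)}b$. The factor $n^{o(1)}$ is nonrandom and uniform over nodes, blocks, $t$ and the perturbations $\Delta$ introduced below. It absorbs powers of $\log n$ and factors $\exp\{O(L^2)\}$.

### 4.2 An approximate solution

Let $\Lambda^0_{ij}=E_{ij}+q_j$ on the arrows of $G_0$, and $\Lambda^0_{ij}=0$ otherwise. Define $H^0$, $\lambda_i^0$ and $h_i^0$ accordingly, and put $D=H^0S(H^0)^{\mathrm T}$.

**Lemma 4.** With high probability, for $0\le k\le L+1$:

(a) the part of any $\lambda_i^0$ that lies in $U_k$ has norm $O(\sqrt{s_k})$;

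(b) $(\lambda_i^0)^{\mathrm T}\lambda_j^0-q_j\preceq\sqrt\rho\,s_k$ for $j\in B_k$ and $i>j$;

(c) $D_{ij}\preceq\sqrt s\,s_k$ for each arrow $j\to i$ of $G_0$ with $j\in B_k$.

*Proof.* Part (a) follows from (4), from $s_k\ge\rho$, and from $\sum_{j\in U_k}q_j^2\le m_0s_0^2+s_k=O(s_k)$.

In (b), the inner product runs over $l\in U_k$ with $l<j$. The entry $\Lambda^0_{il}$ is $(E_{il}+q_l)^+$ for $l\in B_0$ and $E_{il}+q_l$ otherwise, and similarly for $\Lambda^0_{jl}$.

Given the observations on variables $i$ and $j$, the pairs $(E_{il},E_{jl})$ are independent and normal with mean zero and covariance matrix $\rho^2S_{[ij]}$. Here $S_{[ij]}$ is the corresponding $2\times2$ submatrix of $S$. We may therefore write these pairs as $\rho S_{[ij]}^{1/2}(\xi_l,\xi_l')^{\mathrm T}$, with independent standard normal $\xi_l,\xi_l'$. By (4), replacing them by $\rho(\xi_l,\xi_l')$ changes each entry by $\preceq\rho^2$ and the inner product by $\preceq\rho^{3/2}\sqrt{s_k}$.

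After this replacement, the two vectors are $\mu+\rho\zeta$ and $\mu+\rho\zeta'$. Here $\mu_l=\rho\psi\{q(\rho l)\}$ for $l\in B_0$, and $\mu_l=q_l$ otherwise. The components of $\zeta$ and $\zeta'$ are independent, centred, 1-Lipschitz functions of standard normal variables. The inequalities of Hoeffding and Bernstein give

$$\mu^{\mathrm T}\zeta\preceq\|\mu\|,\qquad\mu^{\mathrm T}\zeta'\preceq\|\mu\|,\qquad\zeta^{\mathrm T}\zeta'\preceq\sqrt p,$$

except with probability $O(n^{-10})$ for each pair $i,j$. By (6) and the recursion for $s_k$, we have $\|\mu\|^2=q_j+O(\rho^2)$, the error being that of a Riemann sum over $B_0$. The total error is thus $\preceq\rho\sqrt{s_k}+\rho^{3/2}\preceq\sqrt\rho\,s_k$.

For (c), expansion as in (5) gives

$$D_{ij}=\{(\lambda_i^0)^{\mathrm T}\lambda_j^0-q_j\}+(\lambda_i^0)^{\mathrm T}E\lambda_j^0-(\Lambda^0E)_{ij}-(\Lambda^0E)_{ji}.$$

The first term is covered by (b), and the second is $O(\sqrt{s\rho s_k})$. For any $i\ne j$, the entries $\Lambda^0_{il}$ with $l\ne j$ do not involve variable $j$. Given all other variables, $\sum_{l\ne j}\Lambda^0_{il}E_{lj}$ is therefore centred normal, with standard deviation $O(\rho\sqrt s)$ when (4) holds. Also $\Lambda^0_{ij}E_{jj}\preceq\rho\sqrt s$. Hence the last two terms are $\preceq\rho\sqrt s$ simultaneously for all pairs, with high probability. ∎

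### 4.3 From the approximate to the exact solution

In order to bound the standard error later, we solve (2) at every matrix $S'=S+\Delta$ with $\Delta$ complex symmetric and

$$\|\Delta\|\le\sqrt{\rho s}. \tag{12}$$

The graphs and $\Lambda^0$ remain those determined by $S$. We write $E'=E+\Delta$, so that $\|E'\|=O(\sqrt\rho)$.

**Lemma 5.** Let $1\le\ell\le L+1$ and $P\subseteq U_\ell$. Suppose that $\Lambda$ is supported on the arrows of $G_0$ and that its rows in $B_k$ have norm $O(\sqrt{s_k})$ for $k<\ell$. Let $b$ be a matrix with rows indexed by $P$, whose rows in $B_k$ have joint Frobenius norm at most $\sqrt{s_{k+1}}$ for each $k<\ell$. Then, for $0\le k\le\ell$, the rows of $H_{PP}^{-1}b$ in $U_k$ have joint Frobenius norm at most $C^{k+1}\sqrt{s_k}$, for a constant $C$.

*Proof.* Put $u=H_{PP}^{-1}b$, so that $u=b+\Lambda_{PP}u$. The rows of $\Lambda$ in $B_k$ have joint norm $O(\sqrt{m_ks_k})$. For $B_0$ this is $O(1)$, so Lemma 1 gives the claim on $U_0=U_1$.

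Suppose that the rows of $u$ in $U_k$ have joint norm at most $a\sqrt{s_k}$, where $1\le k<\ell$. By (11), those in $B_k$ then have joint norm at most

$$\sqrt{s_{k+1}}+O(a\sqrt{m_k}\,s_k)=O\{(1+a)\sqrt{s_{k+1}}\}.$$

Induction completes the proof. ∎

In the setting of Lemma 5, put $\bar P=U_\ell\setminus P$ and define

$$\Gamma=H_{PP}^{-1}\Lambda_{P\bar P},\qquad\Psi g=H_{PP}^{-1}(Hg)_P=g_P-\Gamma g_{\bar P}.$$

Since $\sqrt{m_ks_k}=O(\sqrt{s_{k+1}/\rho})$, the lemma gives

$$\|\Gamma_{P\cap U_k,\,\bar P}\|_F\preceq\sqrt{s_k/\rho},\qquad\Psi\preceq\sqrt{s_\ell/\rho},\qquad\Psi E'\preceq\sqrt s. \tag{13}$$

In particular,

$$(HS')_{PP}=H_{PP}(I+\Psi E'_{\cdot P}) \tag{14}$$

is invertible, and the inverse of its second factor has norm at most two.

**Lemma 6.** With high probability, for every $\Delta$ satisfying (12), the correction for $G_0$ exists at $S'$, and

$$\lambda_i-\lambda_i^0\preceq\sqrt{s\,s_k}\qquad(i\in B_k,\ 0\le k\le L+1).$$

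*Proof.* Let $P$ be the parent set of $i$. Equation (2) at $S'$ is equivalent to

$$M_i(\lambda_i-\lambda_i^0)_P=D_{Pi}+\{(H-H^0)Sh_i^0\}_P+(H\Delta h_i^0)_P. \tag{15}$$

By Lemma 4(a) and (4), the part of $Sh_i^0=e_i-\lambda_i^0+Eh_i^0$ in $U_k\setminus\{i\}$ has norm $O(\sqrt{s_k})$.

First take $i\in B_0$. Let $f_i$ be the Frobenius norm of the rows of $\Lambda-\Lambda^0$ before $i$. As long as $f_i\le1$, Lemma 1 bounds $M_i^{-1}$ by a constant. Then (15) and Lemma 4(c) give

$$\|\lambda_i-\lambda_i^0\|\le C\sqrt\rho\,(\gamma+f_i)$$

for a nonrandom $\gamma\preceq\sqrt s$. Hence $\gamma^2+f_{i+1}^2\le(1+2C^2\rho)(\gamma^2+f_i^2)$. There are at most $\tau/\rho$ steps, so $f_i=O(\gamma)=o(1)$ throughout. This proves the claim on $B_0$.

Now put $\epsilon_k=\max_{j\in B_k}\|\lambda_j-\lambda_j^0\|/\sqrt{s_k}$. Take $i\in B_\ell$ with $\ell\ge1$, and suppose that $\epsilon_k\le1$ for $k<\ell$. Lemma 5 then applies with a constant independent of $\ell$, and $M_i$ is invertible by (14).

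For $j\in P\cap B_k$, component $j$ of the first two terms on the right of (15) is $O\{(\gamma+\epsilon_k)s_k\}$. By (11), the norm of these terms over $B_k$ is $O\{(\gamma+\epsilon_k)\sqrt{s_{k+1}}\}$. The third term, multiplied by $H_{PP}^{-1}$, is $\Psi\Delta h_i^0\preceq\sqrt{s\,s_\ell}$. Lemma 5 and (14) therefore give, for some $\gamma'\preceq\sqrt s$ and a constant $C$, both independent of $\ell$,

$$\epsilon_\ell\le C^{\ell+1}\big(\gamma'+\max_{k<\ell}\epsilon_k\big).$$

Iteration gives $\epsilon_\ell\le\exp\{O(L^2)\}(\gamma'+\epsilon_0)\preceq\sqrt s$. In particular $\epsilon_\ell\le1$, so the induction continues. ∎

### 4.4 Proof of Theorem 2

For $i\in B_*$, let $P\subseteq U_{L+1}$ be its parent set in $G_0$. For a vector $z$ supported on $B_*$, define a vector supported on $P$ by

$$T_iz=M_i^{-1}(HS'z)_P=(I+\Psi E'_{\cdot P})^{-1}\Psi E'z .$$

Among the vectors that agree with $z$ outside $P$, the vector $h=z-T_iz$ is the only one satisfying $h_j^{\mathrm T}S'h=0$ for all $j\in P$. We claim that, with high probability,

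$$T_iz-z_i\lambda_i^0\preceq s\|z\|. \tag{16}$$

For $z=e_i$ this is Lemma 6. It remains to treat $z_i=0$.

Define $\Gamma^0$ and $\Psi^0$ from $\Lambda^0$ in the same way as $\Gamma$ and $\Psi$. They also satisfy (13), and

$$H_{PP}(\Gamma-\Gamma^0)=(\Lambda-\Lambda^0)_{P\bar P}+(\Lambda-\Lambda^0)_{PP}\Gamma^0 .$$

On the right, the rows in $B_k$ involve only the rows of $\Gamma^0$ in $U_k$. By Lemma 6, (13) and (11), their joint Frobenius norm is

$$\preceq\sqrt{m_k\,s\,s_k}\,\sqrt{s_k/\rho}\preceq\sqrt{s\,s_{k+1}/\rho}.$$

Lemma 5 now gives $\Psi-\Psi^0\preceq s/\sqrt\rho$. With (12) and (13), it follows that

$$T_iz-\Psi^0Ez\preceq s\|z\| .$$

The matrix $\Psi^0$ does not depend on $\Delta$, and it involves only the variables in $U_{L+1}\cup\{i\}$. Given these variables, and for $k\in B_*\setminus\{i\}$, the vector $E_{\bar Pk}$ is centred normal with covariance matrix $\rho^2S_{\bar P\bar P}$. Thus, with high probability, simultaneously for all such $i$ and $k$,

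$$\Psi^0Ee_k\preceq\|E\|+\rho\|\Gamma^0\|_F\preceq\sqrt\rho .$$

There are $O(s^{-2})$ nodes $k$, and $\sqrt\rho\le s^2$. Hence $\Psi^0Ez\preceq s\|z\|$ when $z_i=0$, which proves (16).

Combine (16) with Lemma 4(a),(b) and $\|E'\|=O(s^2)$. For distinct $i,j\in B_*$, and $z,z'$ supported on $B_*$, we obtain

$$(z-T_iz)^{\mathrm T}S'(z'-T_jz')=z^{\mathrm T}z'+s\,z_iz'_j+r_{ij}(z,z'), \tag{17}$$

where $r_{ij}$ is a bilinear form of norm $\preceq s^{3/2}$.

We can now solve the equations for $G$. Only rows $x$ and $y$ differ from those for $G_0$. In particular, $h_k=e_k-T_ke_k$ for $k\in J_t$. Let $\mathbf 1$ be the indicator vector of $J_t$, so that $\|s\mathbf 1\|^2=t+O(s^2)$.

Row $x$ must have the form $z-T_xz$, with $z=e_x-a$ and $a$ supported on $J_t$. By (17), its equations for the parents in $J_t$ are

$$a=s\mathbf 1+r(e_x-a).$$

The linear map $r$ has $O(s^{-2})$ components, each of norm $\preceq s^{3/2}$, so that $r\preceq\sqrt s$. There is therefore a unique solution, and $a-s\mathbf 1\preceq\sqrt s$.

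Row $y$ must have the form $z-T_yz$, with $z=e_y-b-\theta e_x$ and $b$ supported on $J_t$. The number $\theta$ is the corrected coefficient of $x\to y$. The equations for the parents in $J_t$ and for $x$ are

$$b=s\mathbf 1+r'(z),\qquad\theta=a^{\mathrm T}b+s+r''(z),$$

where $r'$ and $r''$ are linear maps of norm $\preceq\sqrt s$. Without these two maps, the system is triangular and has a bounded inverse. The full system thus has a unique solution, and

$$\theta-t\preceq\sqrt s. \tag{18}$$

At $\Delta=0$, this gives $|\hat\beta_G-t|\le n^{-1/16+o(1)}$.

The correction exists throughout the complex ball (12), so $\theta$ is holomorphic there and satisfies (18). Apply Cauchy's estimate along any real symmetric direction of Frobenius norm one. It yields

$$\|\nabla\|_F\preceq\frac{\sqrt s}{\sqrt{\rho s}}=n^{1/4}.$$

By (3), $\mathrm{se}_G\le\sqrt2\,\rho\|S\|\,\|\nabla\|_F\le n^{-1/4+o(1)}$. All bounds are uniform in $t$, which proves Theorem 2. ∎

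## 5 Discussion

Generic identification of systems without double edges, also called bow-free systems, is due to Brito and Pearl (2002). Drton, Foygel and Sullivant (2011) characterized the graphs identified at every parameter value. For a fixed graph, Mareis, Sturma and Drton (2026) derived asymptotic normality and standard errors for a class of stepwise estimates that includes (2). Search among bow-free graphs, and equivalence of such graphs, were studied by Nowzohour et al. (2017).

The closest results concern numerical stability, a question raised for causal identification by Schulman and Srivastava (2016). Sankararaman, Louis and Goyal (2019, 2020) gave sufficient conditions for stable recovery in a given bow-free graph. They also gave a four-node example with arbitrarily large condition number. In our setting the generating distribution has no confounding at all, and every graph is identified there. The distortion arises from ordinary sampling error, aligned by the choice of edges, and Theorems 1 and 2 locate its onset to the leading constant.

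For ordinary regression, the effects of specification search were examined by Leamer (1983) and, with pure noise, by Freedman (1983). Berk et al. (2013) developed inference that is simultaneous over covariate sets. Hu and Yang (2026) study sign reversal by search in a large pool of auxiliary variables. Our results show that choosing the types of the edges is a much stronger freedom than choosing the covariates. In model (1), it destroys consistency with order $\sqrt n$ covariates, whereas no choice among $o(n)$ covariates can do so.

The theorems concern the least favourable data-dependent choice among complete graphs. They do not assert a failure for graphs fixed in advance, or for procedures that penalize the number of edges. They are also asymptotic: the exponents in Theorem 2 have not been optimized, and the case $c=c_*$ remains open.

## Appendix. Numerical value of the threshold

Some values of the integrand defining $c_*$ are:

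| $u$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| $\psi(u)$ | 0.399 | 0.536 | 0.698 | 0.881 | 1.083 | 1.529 | 2.008 |
| $\psi(u)^{-2}$ | 6.283 | 3.476 | 2.054 | 1.288 | 0.852 | 0.428 | 0.248 |

Simpson's rule gives about $2.522$ on $[0,1]$ and $0.467$ on $[1,2]$. On $[2,\infty)$ we have $u<\psi(u)<u+0.009$, so the remaining integral lies between $0.497$ and $0.5$. Thus $c_*\approx3.49$. The proofs use only the definition of $c_*$ as an integral.
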